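\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bth}{\boldsymbol{\theta}^\ast}
\newcommand{\rc}{\mathrm{c}}
\newcommand{\ro}{\mathrm{o}}

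\title{\bf Nonlinear consensus+innovations under heavy-tailed noises:\\
A short proof of the mean square convergence rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study consensus+innovations estimation with bounded nonlinearities under
correlated heavy-tailed sensing and communication noises. For the step size
$a/(t+1)^\delta$, $\delta\in(1/2,1)$, Vukovic, Jakovetic, Bajovic and Kar proved
that the mean squared error (MSE) is $O(1/t^{\hat\delta})$, with an exponent
$\hat\delta<2\delta-1$ that depends on the network, the noises and the initial
point. We give a short, self-contained proof of their theorem, which yields
$\hat\delta=\delta$ for every $\delta\in(0,1)$. The proof measures the error by
the hyperbolic cosine of its norm. One application of convexity and the
half-angle formula then turn the saturating drift of the algorithm into a linear
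contraction. The same argument gives the rate $O(1/t)$ for $\delta=1$ under the
usual stability condition. We also derive the estimator's almost sure convergence
and asymptotic normality from these estimates.
\end{abstract}

\section{Introduction}

In \emph{consensus+innovations} estimation~\cite{KMR}, the agents of a network
learn a common parameter $\bth\in\R^M$ by repeatedly combining messages from their
neighbors with fresh local measurements. When the noise in the messages or in the
measurements has infinite variance, so do the iterates of the linear scheme.
Reference~\cite{JVBSK} handles heavy-tailed communication noise by passing the
consensus term through a nonlinearity. Reference~\cite{VJBK} applies bounded
nonlinearities to both terms and allows the two noises to be heavy-tailed and
mutually dependent. Its main result, Theorem~3, is a polynomial rate for the mean
squared error (MSE). It also proves almost sure (a.s.) convergence and asymptotic
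normality; see~\cite{BJKV} for a later account of these two results.

The obstacle to an MSE rate is that a bounded nonlinearity produces a bounded
restoring force, so the squared error does not contract at a uniform rate. The
authors of~\cite{VJBK}, following~\cite{JBSKMS}, confine the iterates to a ball of
radius $O(t^{1-\delta})$, bound the drift below by a time-varying quadratic form
on that ball, and estimate the form by splitting into cases according to the size
of the disagreement among the agents. This takes six lemmas, three of them quoted
from other papers, and the growth of the ball is paid for in the exponent. The
same confinement argument is used for distributed optimization in~\cite{VJBK25}.

Better rates are known for related centralized recursions.
Reference~\cite{AYBJK} obtains MSE rates arbitrarily close to $1/t$ for nonlinear
stochastic gradient descent from exponential tail bounds. Closest to the present
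paper are~\cite{GP} and~\cite{ZHCX}, which bound the MSE by a multiple of the step
size using Lyapunov functions that are polynomial near the solution and
exponential far from it, an idea related to the drift analysis of~\cite{Hajek}.
Reference~\cite{GP} multiplies a power of the objective by an exponential and
assumes a bounded Lipschitz Hessian. Reference~\cite{ZHCX} defines its function
piecewise, controls a second-order Taylor remainder, and assumes a Lipschitz
gradient and local strong convexity. A piecewise function is also used
in~\cite{WLWWW}. The assumptions of~\cite{VJBK} do not imply these smoothness
conditions.

\textbf{Contributions}. We prove the MSE theorem of~\cite{VJBK} with the Lyapunov
function $\cosh r-1$, where $r$ is a multiple of the error norm. The mean
restoring force is at least a constant times $\tanh(r/2)$, and
\begin{equation}\label{eq:half}
\sinh r\,\tanh(r/2)=\cosh r-1 .
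\end{equation}
The derivative of the Lyapunov function times the force therefore dominates a
multiple of the function itself, at every distance from the solution. A two-line
convexity inequality carries this over to discrete time. No confinement of the
iterates, separate treatment of small and large errors, or Taylor expansion in the
state is needed, and no lemma on stochastic approximation is quoted. The resulting
exponent is $\delta$, which exceeds every exponent given in~\cite{VJBK}. For
completeness, we also reprove the other two theorems of that paper.

The hyperbolic cosine of a norm is a classical tool for vector-valued
martingales~\cite{Pinelis}, and our convexity inequality is a vector form of
Hoeffding's chord bound~\cite{Hoeffding}. Averaging the nonlinearity over the
noise goes back to~\cite{PT}, and drift bounds of the form~\eqref{eq:drift} below
appear for centralized methods in~\cite{AYBJK}. What we have not found elsewhere
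is their combination through~\eqref{eq:half}.

\textbf{Paper organization}. Sections~\ref{sec:model} and~\ref{sec:alg} recall the
model and the estimator. Section~\ref{sec:results} contains the results; the whole
proof of the MSE rate is in Subsections~\ref{sub:setup} and~\ref{sub:mse}.
Section~\ref{sec:example} gives an example and Section~\ref{sec:conclusion}
concludes. The Appendix proves asymptotic normality and justifies a convention
about the noise densities.

\textbf{Notation}. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the
Euclidean norm and inner product, $\otimes$ for the Kronecker product,
$\mathbf{1}_N$ for the vector of $N$ ones, and $\lambda_1(\cdot)$ for the smallest
eigenvalue of a symmetric matrix. Scalar functions act on vectors entry by entry.
Statement numbers in~\cite{VJBK} refer to its arXiv version.

\section{Problem model and basic assumptions}\label{sec:model}

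The $N$ agents are the vertices of a fixed simple undirected graph with edge set
$E$ and Laplacian $\bL$. Agent $i$ has neighbor set $\Omega_i$ and degree $d_i$.
At time $t=0,1,\dots$ it observes
\[
z_i^t=\bh_i^\top\bth+n_i^t,
\]
where $\bh_i\in\R^M$ is deterministic. The message it receives from
$j\in\Omega_i$ is corrupted by a noise $\bxi_{ij}^t\in\R^M$. We collect all the
noises $n_i^t$ and $\bxi_{ij}^t$ of time $t$ in one vector $\bw^t$, and let
$\bH\in\R^{N\times MN}$ be block diagonal with blocks
$\bh_1^\top,\dots,\bh_N^\top$.

\begin{assumption}\label{as:net}\textbf{Network and observability:}
The graph is connected, and $\sum_{i}\bh_i\bh_i^\top$ is invertible.
\end{assumption}

\begin{assumption}\label{as:noise}\textbf{Noises:}
\begin{enumerate}
\item The vectors $\bw^0,\bw^1,\dots$ are independent and identically distributed
(i.i.d.).
\item Each $n_i^t$ has density $p_\ro$, and each entry of each $\bxi_{ij}^t$ has
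density $p_\rc$. Both densities are symmetric and positive on a neighborhood of
zero.
\end{enumerate}
\end{assumption}

Reference~\cite{VJBK} also assumes finite first moments and independence across
agents and across arcs. We need neither.

\section{The algorithm}\label{sec:alg}

Starting from a deterministic $\bx_i^0\in\R^M$, the estimator of~\cite{VJBK}
updates agent $i$ by
\begin{equation}\label{eq:alg}
\bx_i^{t+1}=\bx_i^t-\alpha_t\Bigl(\frac ba\sum_{j\in\Omega_i}
\Psi_\rc(\bx_i^t-\bx_j^t+\bxi_{ij}^t)-\bh_i\Psi_\ro(z_i^t-\bh_i^\top\bx_i^t)\Bigr),
\qquad \alpha_t=\frac{a}{(t+1)^\delta},
\end{equation}
where $a,b>0$ and $0<\delta\le1$.

\begin{assumption}\label{as:psi}\textbf{Nonlinearities:}
Each of $\Psi_\rc,\Psi_\ro:\R\to\R$ is odd, nondecreasing, bounded, piecewise
differentiable and positive on $(0,\infty)$. Each is either discontinuous at zero
or strictly increasing near zero.
\end{assumption}

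\begin{remark}\label{rem:conv}
We make explicit two points that are implicit in~\cite{VJBK}. The first is
connectivity, which is used there as $\lambda_2(\bL)>0$ and is listed
in~\cite{BJKV}. The second is that a density can be changed at a single point. So,
when $\Psi$ jumps at zero and is not strictly increasing near it, we read the
condition $p(0)>0$ on the corresponding density as
\begin{equation}\label{eq:conv}
\liminf_{u\downarrow0}\frac1u\int_{-u}^u p(s)\,ds>0 .
\end{equation}
This holds if $p$ is continuous at zero or bounded away from zero near it. The
derivative formula in \cite[Lemma~6]{VJBK} presupposes~\eqref{eq:conv}, and
without it the theorem is false (Appendix~B).
\end{remark}

\section{Theoretical results}\label{sec:results}

Subsection~\ref{sub:setup} bounds the drift of~\eqref{eq:alg}. The next three
subsections treat a.s.\ convergence, asymptotic normality and the MSE rate. The
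proof of the MSE rate uses only Subsection~\ref{sub:setup}.

\subsection{Setting up analysis}\label{sub:setup}

Stack the estimates in $\bx^t\in\R^{MN}$ and let
$\be^t=\bx^t-\mathbf{1}_N\otimes\bth$. Since $\Psi_\ro$ is odd,
\eqref{eq:alg} reads
\begin{equation}\label{eq:rec}
\be^{t+1}=\be^t-\alpha_t\,\bg(\be^t,\bw^t),\qquad
\bg_i(\be,\bw)=\frac ba\sum_{j\in\Omega_i}\Psi_\rc(\be_i-\be_j+\bxi_{ij})
+\bh_i\Psi_\ro(\bh_i^\top\be_i-n_i).
\end{equation}
The nonlinearities are bounded, so $\|\bg\|\le B$ for a constant $B>0$. In
particular, each $\be^t$ is a bounded random vector. Let
$\F_t=\sigma(\bw^0,\dots,\bw^{t-1})$ and $\bff(\be)=\E[\bg(\be,\bw^0)]$, so that
$\E[\bg(\be^t,\bw^t)\mid\F_t]=\bff(\be^t)$. By the symmetry of $p_\ro$,
\[
\bff_i(\be)=\frac ba\sum_{j\in\Omega_i}\varphi_\rc(\be_i-\be_j)
+\bh_i\varphi_\ro(\bh_i^\top\be_i),
\qquad\text{where}\quad \varphi(u)=\int\Psi(u+s)p(s)\,ds .
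\]
Here and below, $(\Psi,p,\varphi)$ stands for either
$(\Psi_\rc,p_\rc,\varphi_\rc)$ or $(\Psi_\ro,p_\ro,\varphi_\ro)$.

\begin{lemma}\label{lem:phi}
Under Assumptions~\ref{as:noise} and~\ref{as:psi}, $\varphi$ is odd, and there are
$m,u_0>0$ such that $\varphi(u)\ge m\min\{u,u_0\}$ for all $u\ge0$.
\end{lemma}

\begin{proof}
As $\Psi$ is odd and $p$ is symmetric,
\[
\varphi(u)=\frac12\int\bigl(\Psi(s+u)-\Psi(s-u)\bigr)p(s)\,ds .
\]
Thus $\varphi$ is odd and nondecreasing, and it suffices to show that
$\liminf_{u\downarrow0}\varphi(u)/u>0$. The integrand is nonnegative for $u>0$.
If $\Psi$ is strictly increasing near zero, Fatou's lemma bounds the lower limit
from below by $\int\Psi'p$. This integral is positive, because on some interval
$p>0$ and $\Psi$ is differentiable and strictly increasing. Otherwise
$\Psi(0+)>0$, and $\varphi(u)\ge\Psi(0+)\int_{-u}^up$, so~\eqref{eq:conv} applies.
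\end{proof}

\begin{lemma}\label{lem:drift}
Under Assumptions~\ref{as:net}--\ref{as:psi}, there are $\mu,\rho>0$ such that
\begin{equation}\label{eq:drift}
\langle\be,\bff(\be)\rangle\ge\mu\,\|\be\|\min\{\|\be\|,\rho\}
\qquad\text{for all }\be\in\R^{MN}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\be\ne\mathbf0$. Pairing the two directions of each edge gives
\[
\langle\be,\bff(\be)\rangle
=\frac ba\sum_{\{i,j\}\in E}\langle\be_i-\be_j,\varphi_\rc(\be_i-\be_j)\rangle
+\sum_{i}\bh_i^\top\be_i\,\varphi_\ro(\bh_i^\top\be_i).
\]
This is a positive combination of terms $u\varphi(u)$ with $|u|\le R\|\be\|$,
where $R=\max\{\sqrt2,\max_i\|\bh_i\|\}$. Take $m_\rc$, $m_\ro$ and a common $u_0$
from Lemma~\ref{lem:phi}, and put $\rho=u_0/R$. Each term satisfies
$u\varphi(u)\ge mu^2\min\{1,\rho/\|\be\|\}$, whence
\[
\langle\be,\bff(\be)\rangle\ge\min\{1,\rho/\|\be\|\}\;\be^\top\mathbf{Q}\be,
\qquad \mathbf{Q}=\frac ba\,m_\rc\,\bL\otimes\bI_M+m_\ro\bH^\top\bH .
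\]
If $\mathbf{v}^\top\mathbf{Q}\mathbf{v}=0$, then the blocks of $\mathbf v$ are
equal by connectivity, and their common value is orthogonal to every $\bh_i$,
hence zero. So we may take $\mu=\lambda_1(\mathbf{Q})>0$.
\end{proof}

\subsection{Almost sure convergence}

\begin{theorem}[Almost sure convergence]\label{thm:as}
Under Assumptions~\ref{as:net}--\ref{as:psi}, if $\delta\in(1/2,1]$, then
$\bx_i^t\to\bth$ a.s.\ for every agent $i$.
\end{theorem}

This is Theorem~1 of~\cite{VJBK}. Given Lemma~\ref{lem:drift}, it follows by the
classical supermartingale argument~\cite{RS}.

\begin{proof}
By~\eqref{eq:rec},
$\E[\|\be^{t+1}\|^2\mid\F_t]\le\|\be^t\|^2
-2\alpha_t\langle\be^t,\bff(\be^t)\rangle+B^2\alpha_t^2$.
Hence $\|\be^t\|^2+B^2\sum_{s\ge t}\alpha_s^2$ is a nonnegative supermartingale,
and $\|\be^t\|$ converges a.s. Taking expectations and summing shows that
$\sum_t\alpha_t\langle\be^t,\bff(\be^t)\rangle<\infty$ a.s. Since
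$\sum_t\alpha_t=\infty$, \eqref{eq:drift} forces the limit to be zero.
\end{proof}

\subsection{Asymptotic normality}

In this subsection, as in~\cite{VJBK}, the derivatives $\varphi_\rc'(0)$ and
$\varphi_\ro'(0)$ are taken to exist. They are positive by Lemma~\ref{lem:phi},
and the Jacobian of $\bff$ at zero is
\[
\bA=\frac ba\,\varphi_\rc'(0)\,\bL\otimes\bI_M+\varphi_\ro'(0)\,\bH^\top\bH .
\]

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Let Assumptions~\ref{as:net}--\ref{as:psi} hold, let $\delta=1$, and suppose that
$\bSig=\frac12\bI-a\bA$ is stable, that is, $2a\lambda_1(\bA)>1$. Then
$\sqrt{t+1}\,\be^t$ converges in distribution to $\mathcal N(\mathbf0,\bS)$, where
\[
\bS=a^2\int_0^\infty e^{\bSig v}\,\bS_0\,e^{\bSig v}\,dv,\qquad
\bS_0=\E\bigl[\bg(\mathbf0,\bw^0)\bg(\mathbf0,\bw^0)^\top\bigr].
\]
\end{theorem}

This is Theorem~2 of~\cite{VJBK}. To recover the form of $\bS_0$ given there,
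write $\bg(\mathbf0,\bw)=\frac ba\boldsymbol\zeta-\bH^\top\Psi_\ro(\mathbf n)$,
where $\boldsymbol\zeta_i=\sum_{j\in\Omega_i}\Psi_\rc(\bxi_{ij})$ and
$\mathbf n=(n_1,\dots,n_N)^\top$. If the sensing noises are independent across
agents, and the communication noises across arcs and entries, then
\[
\bS_0=\frac{b^2}{a^2}\sigma_\rc^2\Diag(\{d_i\bI_M\})
-\frac ba\bigl(\mathbf K_{\rc,\ro}\bH+\bH^\top\mathbf K_{\rc,\ro}^\top\bigr)
+\sigma_\ro^2\bH^\top\bH,
\]
with $\sigma^2=\int\Psi^2p$ and
$\mathbf K_{\rc,\ro}=\E[\boldsymbol\zeta\,\Psi_\ro(\mathbf n)^\top]$. We deduce
Theorem~\ref{thm:clt} from Theorem~\ref{thm:mse} in Appendix~A.

\subsection{Mean squared error convergence}\label{sub:mse}

\begin{theorem}[MSE convergence]\label{thm:mse}
Let Assumptions~\ref{as:net}--\ref{as:psi} hold. For all $a,b>0$ and
$\delta\in(0,1)$,
\[
\E\bigl[\|\bx^t-\mathbf{1}_N\otimes\bth\|^2\bigr]=O(1/t^{\delta}).
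\]
The same holds for $\delta=1$ if $2a\mu>1$, with $\mu$ as in
Lemma~\ref{lem:drift}.
\end{theorem}

Theorem~3 of~\cite{VJBK} asserts the rate $O(1/t^{\hat\delta})$ for
$\delta\in(1/2,1)$, and its proof gives explicit exponents
$\hat\delta<2\delta-1$. Since $2\delta-1<\delta$, Theorem~\ref{thm:mse} contains
both the assertion and these explicit rates.

\textbf{Setting up the proof.} One inequality describes the effect of a bounded
step on the hyperbolic cosine of the norm.

\begin{lemma}\label{lem:cosh}
Let $\|\bx\|=r$ and $\|\by\|\le\eta$, where $\eta>0$. Put
$s=\langle\bx,\by\rangle/(r\eta)\in[-1,1]$, with $s=0$ if $r=0$. Then
\[
\cosh\|\bx-\by\|\le\cosh r\cosh\eta-s\sinh r\sinh\eta .
\]
\end{lemma}

\begin{proof}
We have
$\|\bx-\by\|^2\le r^2+\eta^2-2sr\eta
=\frac{1+s}2(r-\eta)^2+\frac{1-s}2(r+\eta)^2$.
The function $\cosh\sqrt v=\sum_kv^k/(2k)!$ is increasing and convex on
$[0,\infty)$, so
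$\cosh\|\bx-\by\|\le\frac{1+s}2\cosh(r-\eta)+\frac{1-s}2\cosh(r+\eta)$.
The addition formula finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mse}]
Put
\[
r_t=\frac{2\|\be^t\|}{\rho},\qquad \eta_t=\frac{2B\alpha_t}{\rho},\qquad
W_t=\cosh r_t-1 .
\]
Apply Lemma~\ref{lem:cosh} to $\bx=2\be^t/\rho$ and
$\by=2\alpha_t\bg(\be^t,\bw^t)/\rho$, with $\eta=\eta_t$. Then
$s=\langle\be^t,\bg(\be^t,\bw^t)\rangle/(B\|\be^t\|)$ when $\be^t\neq\mathbf0$,
and~\eqref{eq:drift} gives
\[
\E[s\mid\F_t]\ge\frac{\mu\rho}{B}\min\{r_t/2,1\}
\ge\frac{\mu\rho}{B}\tanh(r_t/2).
\]
By~\eqref{eq:half} and $\sinh\eta_t\ge\eta_t$, it follows that
$\E[W_{t+1}\mid\F_t]\le(1+W_t)\cosh\eta_t-1-2\mu\alpha_tW_t$.
Since $\cosh\eta_t-1\le C\alpha_t^2$ for a constant $C$, we obtain
\begin{equation}\label{eq:contract}
\E[W_{t+1}]\le(1-2\mu\alpha_t+C\alpha_t^2)\,\E[W_t]+C\alpha_t^2 .
\end{equation}

We finish by induction, as in~\cite{Chung}. The ratio
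$(\alpha_t-\alpha_{t+1})/\alpha_t^2$ tends to $0$ if $\delta<1$ and to $1/a$ if
$\delta=1$. In both cases the limit is less than $2\mu$. So there are $T$ and $D$
such that, for all $t\ge T$,
\[
2\mu\alpha_t\le1\qquad\text{and}\qquad
\frac{\alpha_t-\alpha_{t+1}}{\alpha_t^2}\le2\mu-C\alpha_t-\frac CD .
\]
Enlarge $D$ so that $\E[W_T]\le D\alpha_T$. If $t\ge T$ and
$\E[W_t]\le D\alpha_t$, then~\eqref{eq:contract} gives
\[
\E[W_{t+1}]\le D\alpha_t-D\alpha_t^2\Bigl(2\mu-C\alpha_t-\frac CD\Bigr)
\le D\alpha_{t+1}.
\]
Thus $\E[W_t]\le D\alpha_t$ for all $t\ge T$. As $W_t\ge r_t^2/2$, we conclude
that $\E[\|\be^t\|^2]\le\rho^2D\alpha_t/2$.
\end{proof}

\begin{remark}\label{rem:one}
If $\varphi'(0)$ exists, any $m\in(0,\varphi'(0))$ works in Lemma~\ref{lem:phi}
for a small enough $u_0$. Then $\mu$ can be taken arbitrarily close to
$\lambda_1(\bA)$, and so the MSE is $O(1/t)$ under exactly the hypotheses of
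Theorem~\ref{thm:clt}. This does not conflict with the lower bound displayed in
\cite[Remark~7]{VJBK}, which takes a supremum over all admissible densities. Our
constants, and the condition on $a$, depend on the densities.
\end{remark}

\section{Analytical example}\label{sec:example}

\textbf{Example 1:} Let $M=1$, $\bh_i=h\ne0$ for all $i$, and
$\Psi_\rc=\Psi_\ro=\sign$, with both densities continuous at zero. Then
$\varphi'(0)=2p(0)$ and
\[
a\bA=2b\,p_\rc(0)\,\bL+2ah^2p_\ro(0)\,\bI .
\]
By Remark~\ref{rem:one}, the step size $a/(t+1)$ gives MSE $O(1/t)$ whenever
$4ah^2p_\ro(0)>1$, for every connected graph, every $b>0$ and every initial point.
For standard Cauchy sensing noise, which has no first moment, the condition is
$ah^2>\pi/4$.

\section{Conclusion}\label{sec:conclusion}

The MSE rate of nonlinear consensus+innovations follows from two properties of the
update: it is bounded, and its mean satisfies the drift bound~\eqref{eq:drift}.
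The hyperbolic cosine converts these into the linear
recursion~\eqref{eq:contract}. This shortens the proof of~\cite{VJBK} and improves
its exponent to that of the step size.

\section*{Appendix}

\subsection*{A. Proof of Theorem~\ref{thm:clt}}

We use the classical linearization~\cite{Sacks}. By Remark~\ref{rem:one},
$\E[\|\be^t\|^2]=O(1/t)$, and this bound controls all the remainders. For $s\ge1$
write
\[
\bg(\be^{s-1},\bw^{s-1})=\bA\be^{s-1}+\bgam_s+\mathbf m_s+\mathbf q_s,\qquad
\bgam_s=\bg(\mathbf0,\bw^{s-1}),\quad
\mathbf q_s=\bff(\be^{s-1})-\bA\be^{s-1},
\]
which defines $\mathbf m_s$. The $\bgam_s$ are i.i.d., bounded and centered, with
covariance $\bS_0$.

The $\mathbf m_s$ are martingale differences, and
$\E\|\mathbf m_s\|^2\le\E[\Delta(\be^{s-1})]$, where
$\Delta(\be)=\E\|\bg(\be,\bw^0)-\bg(\mathbf0,\bw^0)\|^2$. The function $\Delta$ is
bounded. It tends to zero as $\be\to\mathbf0$, because the nonlinearities have
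countably many discontinuities and each scalar noise has a density. Hence
$\E\|\mathbf m_s\|^2\to0$.

Since $\bff$ is bounded, vanishes at zero and has Jacobian $\bA$ there, for each
$\epsilon>0$ there is a $C_\epsilon$ with
$\|\bff(\be)-\bA\be\|\le\epsilon\|\be\|+C_\epsilon\|\be\|^2$ for all $\be$. Hence
$\E\|\mathbf q_s\|=o(s^{-1/2})$.

Let $\mathbf v$ be a unit eigenvector of $a\bA$, with eigenvalue $\beta>1/2$, and
put $y_s=\mathbf v^\top\be^s$. Then
\[
y_s=\Bigl(1-\frac\beta s\Bigr)y_{s-1}
-\frac as\,\mathbf v^\top(\bgam_s+\mathbf m_s+\mathbf q_s).
\]
Multiply by $s^\beta$, use $s^\beta(1-\beta/s)=(s-1)^\beta+O(s^{\beta-2})$, and
sum over $s$. This gives
\[
\sqrt t\,y_t=-a\,t^{1/2-\beta}\sum_{s=1}^ts^{\beta-1}
\bigl(\mathbf v^\top\bgam_s+\mathbf v^\top\mathbf m_s+q_s'\bigr),
\]
where $q_s'=\mathbf v^\top\mathbf q_s+O(1/s)\,y_{s-1}$, so that
$\E|q_s'|=o(s^{-1/2})$. The terms with $\mathbf m_s$ contribute a second moment of
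$t^{1-2\beta}\sum_{s\le t}o(s^{2\beta-2})$. The terms with $q_s'$ contribute an
absolute mean of $t^{1/2-\beta}\sum_{s\le t}o(s^{\beta-3/2})$. Both tend to zero,
since $\beta>1/2$. Applying this to an orthonormal eigenbasis of $\bA$, we see
that $\sqrt t\,\be^t$ differs from
\[
-\frac a{\sqrt t}\sum_{s=1}^t(s/t)^{a\bA-\bI}\,\bgam_s
\]
by a vector that tends to zero in probability. The summands are independent and
centered, with norms $O(t^{-1/2}+t^{1/2-a\lambda_1(\bA)})=o(1)$ uniformly in $s$.
The covariance of the sum is a Riemann sum converging to
$a^2\int_0^1u^{a\bA-\bI}\,\bS_0\,u^{a\bA-\bI}\,du$, which equals $\bS$ by the
substitution $u=e^{-v}$. The Lindeberg central limit theorem completes the
proof.\qed

\subsection*{B. Why the convention in Remark~\ref{rem:conv} is needed}

This example is not used in the proofs. Take $N=M=1$, $\bh_1=a=1$,
$\Psi_\ro=\sign$ and $\delta\in(1/2,1)$. Let the noise be symmetric with
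$\mathbb P(|n|<u)=\exp(1-1/u)$ for $0<u\le1$; this probability equals
$\varphi_\ro(u)$. If we assign the density the value $1$ at zero, it is positive
on $[-1,1]$, but~\eqref{eq:conv} fails. We show that no polynomial MSE rate holds
for a large enough initial error.

Write $e_t$ for the scalar error. For $t\ge2$ put $v_t=4e_t\log t$ and
$\beta_t=4\alpha_t\log(t+1)$. On the event $v_t\ge0$ we have
$v_{t+1}\ge v_t-\beta_t\sign(e_t-n^t)$. The function $G(v)=(\max\{2-v,0\})^2$ is
nonincreasing and has a $2$-Lipschitz derivative, so on this event
\[
\E[G(v_{t+1})\mid\F_t]\le G(v_t)+|G'(v_t)|\,\beta_t\,\varphi_\ro(e_t)+\beta_t^2
\le G(v_t)+12\beta_tt^{-2}+\beta_t^2 .
\]
The last step holds because $|G'(v_t)|\le4$, and $G'(v_t)=0$ unless
$e_t<1/(2\log t)$, in which case $\varphi_\ro(e_t)\le3t^{-2}$. Choose $T\ge2$ with
$\sum_{t\ge T}(12\beta_tt^{-2}+\beta_t^2)\le1/2$, and choose $e_0$ so large that
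$v_T\ge2$ surely. Stop at the first $t\ge T$ with $v_t\le1$, where $G(v_t)\ge1$.
The stopped process has $\E[G]\le1/2$ at all times, so it stops with probability
at most $1/2$. Therefore $\E[e_t^2]\ge1/(32\log^2t)$ for all $t\ge T$.

\end{document}
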